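# The Sharp Semilocal Constant of MMN-HSS Methods for Holomorphic Systems with Diagonal Nonlinearity or Many Frozen Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo stated a semilocal criterion for the multi-step modified Newton-HSS (MMN-HSS) method on $\mathbb C^n$ under a Hölder condition centred at the initial point. Its constant is $p/(1+p)$, where $p$ is the Hölder exponent. For holomorphic systems with positive definite Jacobian matrices, in the Euclidean norm, we show that the best constant is $1/2$ for every $p$ in two cases. In the first, the nonlinearity is diagonal and the number $m$ of steps per Jacobian is arbitrary. In the second, the nonlinearity is arbitrary, $m$ exceeds an absolute constant, and the relative inner error is at most $1/4$. For exact inner solves we also obtain the optimal error bound. Examples show that the result fails for real maps, and that its analogue under positive definiteness alone fails for large $m$.

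**AMS subject classifications:** 65H10, 65F10, 32A10

**Key words:** MMN-HSS method, centred Hölder condition, holomorphic map, semilocal convergence, sharp constant.

## 1. Introduction

Discretised nonlinear differential equations often lead to a large sparse system

$$F(x)=0,\qquad F:\mathbb D\subset\mathbb C^n\to\mathbb C^n, \tag{1.1}$$

whose Jacobian matrix has a positive definite Hermitian part $H(x)$ and a skew-Hermitian part $S(x)$. We take differentiability in the complex sense, so that $F$ is holomorphic. The nonlinearity is called *diagonal* if $F(x)=Mx+\phi(x)$, where $M$ is any matrix and the $j$th component of $\phi$ depends only on the $j$th variable. Finite difference discretisations of semilinear equations have this form.

Bai & Guo [4] solved the Newton equations for (1.1) by the HSS iteration [3], whose iteration matrix is

$$T(\alpha;x)=(\alpha I+S(x))^{-1}(\alpha I-H(x))(\alpha I+H(x))^{-1}(\alpha I-S(x)),\qquad \alpha>0 .$$

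Li & Guo [11] then used each Jacobian matrix $m$ times, as in Shamanskii's method [14].

**Algorithm 1. MMN-HSS**

1. Choose $x_0$, $\alpha$ and $m$.
2. For $k=0,1,\dots$, set $x_k^{(0)}=x_k$ and compute, for $i=1,\dots,m$,
$$x_k^{(i)}=x_k^{(i-1)}-(I-E_k^{(i)})F'(x_k)^{-1}F(x_k^{(i-1)}),\qquad E_k^{(i)}=T(\alpha;x_k)^{l_k^{(i)}}, \tag{1.2}$$
by $l_k^{(i)}$ HSS steps. Set $x_{k+1}=x_k^{(m)}$.

We also allow exact inner solves, meaning $E_k^{(i)}=0$.

Suppose that $\|F'(x_0)^{-1}\|\le\gamma$, $\|F(x_0)\|\le\delta$ and $\|F'(x)-F'(x_0)\|\le K\|x-x_0\|^p$. For an inner tolerance $\eta$, write $q=q(\eta)=(1-\eta)/(1+\eta)$. The semilocal criterion of Li & Guo [12] is

$$\gamma\delta(\gamma K)^{1/p}<\frac{p}{1+p}\,q^{1+1/p}. \tag{1.3}$$

Their Hölder assumption is centred at $x_0$, although their proof applies it between pairs of iterates. We use only the centred condition and do not rely on their theorem.

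Related analyses of Newton-HSS methods appear in Refs. [1, 2, 5, 9]. If the Jacobian matrix is never updated, a centred condition suffices, with the constant $p/(1+p)$; see Dubin [8]. The difficulty comes from the updates. For Newton's method under a centred Lipschitz condition, Dubin [7] obtained the constant $3-2\sqrt2$. Even with a two-point Hölder condition, the known criteria leave a gap below $p/(1+p)$, surveyed by Cianciaruso & De Pascale [6]. These results do not assume holomorphy.

We prove that (1.3) can be replaced by

$$\gamma\delta(\gamma K)^{1/p}\le\tfrac12\,q^2, \tag{1.4}$$

provided the hypotheses hold on the Euclidean ball of radius $2\gamma\delta/q^2$ about $x_0$. This holds for all $m$ and all $\eta<1$ when the nonlinearity is diagonal. For general $F$ it holds when $m\ge m_0$ and $\eta\le1/4$, where $m_0$ is an absolute constant. For $p=1/2$ and $\eta=0.1$, the right-hand side increases from about $0.183$ to about $0.335$. No constant above $1/2$ is possible, because the ball may then contain no solution.

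The Schwarz lemma explains why $p$ disappears during the first outer step. The work lies in showing that the hypotheses hold again after that step, on a suitably chosen ellipsoid and with no loss in the constant. Reproducing the hypotheses at each iterate is Kantorovich's idea, as is the use of a scalar majorant [10]. The horocycles in Lemma 2.2 come from Julia's lemma. The separate treatment of radial and tangential directions follows the Julia–Carathéodory theory of the ball [13, §8.5].

Section 2 contains the convergence theorem, Section 3 gives examples that limit further improvement, and Section 4 concludes.

## 2. Semilocal Convergence Under the Centred Hölder Condition

We begin with the assumptions and five lemmas, and then prove the theorem. All norms are Euclidean or spectral. We write $\mathbb N(x_0,R)$ for an open ball and $\mathbb B=\mathbb N(0,1)$.

**Assumption 1.** The map $F$ is holomorphic and $H(x)$ is positive definite on $\mathbb N(x_0,R)$. Moreover:

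(A1) (Bounded Condition) $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$, with $\delta>0$;

(A2) (Hölder Condition) $\|F'(x)-F'(x_0)\|\le K\|x-x_0\|^p$ on $\mathbb N(x_0,R)$, where $0<p\le1$ and $\gamma KR^p\le1$;

(A3) (Inner Accuracy) $\|E_k^{(i)}\|\le\eta<1$ for all $k$ and $i$.

The conditions of Ref. [12] on $H$ and $S$ give the inequality in (A2) with $K=K_h+K_s$. Since $T(\alpha;x_k)$ has spectral radius less than one [3], sufficiently many HSS steps give (A3) for any $\alpha>0$ and $\eta>0$.

A *normalised problem* $(G,\eta)$ consists of a holomorphic map $G:\mathbb B\to\mathbb C^n$ and a number $\eta\in[0,1)$ such that, with $B=I-G'$,

$$B(0)=0,\qquad \|B(y)\|\le1\ \text{ on }\mathbb B,\qquad \|G(0)\|\le q(\eta)^2/2 .$$

The Schwarz lemma gives $\|B(y)\|\le\|y\|$. We call the problem *diagonal* if $B(y)=W\operatorname{diag}(f_j(y_j))$, where $\|W\|\le1$ and each $f_j$ is holomorphic on the unit disc, with $|f_j|\le1$ and $f_j(0)=0$.

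One outer step for a normalised problem has the form

$$y^{(0)}=0,\qquad y^{(i+1)}=y^{(i)}-(I-E_i)G(y^{(i)}),\qquad \|E_i\|\le\eta,\quad 0\le i<m. \tag{2.1}$$

Define $s_0=0$, $\nu_i=q-s_i$ and $s_{i+1}=s_i+(1+\eta)\nu_i^2/2$.

**Lemma 2.1.** *The iteration* (2.1) *is well defined, and*

$$\|G(y^{(i)})\|\le\frac{\nu_i^2}{2},\qquad \|y^{(i+1)}-y^{(i)}\|\le s_{i+1}-s_i,\qquad \frac1q+\frac i2\le\frac1{\nu_i}\le\frac1q+2i .$$

*Proof.* Since $(1+\eta)q\le1$, induction gives $0<\nu_i\le q$ and

$$\frac1{\nu_{i+1}}-\frac1{\nu_i}=\frac{1+\eta}{2-(1+\eta)\nu_i}\in[\tfrac12,2].$$

Suppose that $\|y^{(i)}\|\le s_i$ and $\|G(y^{(i)})\|\le\nu_i^2/2$. Then $d=y^{(i+1)}-y^{(i)}$ has norm at most $s_{i+1}-s_i$, and

$$G(y^{(i+1)})=E_iG(y^{(i)})-\int_0^1B(y^{(i)}+\tau d)\,d\;\mathrm d\tau .$$

The norm of this vector is at most $\eta\nu_i^2/2+(s_{i+1}^2-s_i^2)/2=\nu_{i+1}^2/2$. □

At the end of the outer step, put

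$$a=y^{(m)},\qquad w=1-\|a\|,\qquad A=G'(a)=I-B(a).$$

Then $\|A^{-1}\|\le1/w$ and $\eta\le1-q<1-s_m\le w$. Given $\sigma\in[1,1/w]$, define

$$\eta_+=\sigma\eta<1,\qquad \omega=\nu_m/q(\eta_+).$$

Since $q(\eta_+)\ge1-\sigma(1-q)\ge\nu_m/(1-s_m)$, we have

$$0<\omega\le1-s_m\le w. \tag{2.2}$$

An invertible matrix $D$ is called a *restart matrix* for $\sigma$ if

(R1) $\|D^{-1}\|\le\omega$ and $\|D\|\|D^{-1}\|\le\sigma$;

(R2) $\|DA^{-1}\|\le\omega^{-2}$;

(R3) $\|DA^{-1}(B(a+h)-B(a))D^{-1}\|\le1$ whenever $\|Dh\|<1$.

In that case Lemma 2.1 and (2.2) show that

$$G_+(y)=DA^{-1}G(a+D^{-1}y) \tag{2.3}$$

defines a normalised problem $(G_+,\eta_+)$. We first construct restart matrices for diagonal problems.

**Lemma 2.2.** *Let $f$ be holomorphic on the unit disc, with $|f|\le1$ and $f(0)=0$. Let $|x|=t<1$ and $\mu=1-|f(x)|$. Then*

$$|f(x+h)-f(x)|\le\mu\qquad\text{whenever}\quad |h|<\max\{(1-t)^2/\mu,\ (1-t)\mu^2\}.$$

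*Proof.* Both radii are at most $1-t$, since $\mu\ge1-t$. After rotations, $x=t$ and $f(t)=\beta t$ with $0\le\beta\le1$. The claim is immediate if $f(t)=0$. Otherwise $\beta=1$ forces $f(z)=z$, which is also immediate. So assume $0<\beta,t<1$. Put $z=t+h$ and $\varrho=|h|/|1-tz|$.

If $|h|<(1-t)\mu^2$, then $\varrho\le(1-\beta t)^2\le1/(1+2\beta t)$. The Schwarz–Pick lemma gives

$$|f(z)-f(t)|\le\frac{(1-\beta^2t^2)\varrho}{1-\beta t\varrho}\le\mu .$$

Now let $|h|<(1-t)^2/\mu$, and define $J(\zeta)=|1-\zeta|^2/(1-|\zeta|^2)$. For $0<s<1$,

$$\frac{1-s}{s}-J(\zeta)=\frac{(1-s)^2-|\zeta-s|^2}{s(1-|\zeta|^2)}. \tag{2.4}$$

It therefore suffices to prove $J(f(z))\le(1-\beta t)/(\beta t)$.

Put $\Xi=(1-t)/t-J(z)$. We have $(1-t)^2\ge|h|^2\mu^2/(1-t)^2$ and $\mu^2/(1-t)^2\ge1+2t(1-\beta)/(1-t^2)$. Hence (2.4) gives

$$\frac{1-t}{t}\ge\Xi\ge\frac{2(1-\beta)|h|^2}{(1-t^2)(1-|z|^2)}=\frac{2(1-\beta)\varrho^2}{1-\varrho^2}.$$

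Let $b(\zeta)=f(\zeta)/\zeta$. The function $1/J(b)=\operatorname{Re}\frac{1+b}{1-b}$ is positive and harmonic, and $J(\beta)=\frac{1-\beta}{1+\beta}$. By Harnack's inequality,

$$J(b(z))\le J(\beta)\frac{1+\varrho}{1-\varrho}\le J(\beta)\Big(2+\frac{4\varrho^2}{1-\varrho^2}\Big)\le\Xi+J(\beta)(2+\Xi)\le\Xi+\frac{1-\beta}{\beta t}.$$

Finally, $1-zb=(1-z)+z(1-b)$ and $1-|zb|^2=(1-|z|^2)+|z|^2(1-|b|^2)$. The Cauchy–Schwarz inequality therefore gives

$$J(f(z))\le J(z)+J(b(z))\le\frac{1-t}{t}+\frac{1-\beta}{\beta t}=\frac{1-\beta t}{\beta t}.\qquad\square$$

**Lemma 2.3.** *For every $m\ge1$, a diagonal problem has a restart matrix for $\sigma=w^{-1/2}$ such that $G_+$ is again diagonal.*

*Proof.* Put $t_j=|a_j|$ and $\mu_j=1-|f_j(a_j)|$, so that $\mu_j\ge1-t_j\ge w$. Define

$$\mu=\min_j\mu_j,\qquad \Lambda=\operatorname{diag}(\mu_j),\qquad \Phi=\operatorname{diag}(f_j(a_j)),\qquad D=\omega^{-2}(\mu\Lambda)^{1/2}.$$

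Condition (R1) follows from $\omega\le w\le\mu\le\mu_j\le1$.

Let $u=A^{-1}g$, so that $u=W\Phi u+g$, and put $Q=\|\Lambda^{1/2}u\|^2$. Then $\|\Phi u\|^2\le(1-\mu)(\|u\|^2-Q)$. By Cauchy–Schwarz,

$$\|g\|\ge\|u\|-\sqrt{(1-\mu)(\|u\|^2-Q)}\ge\sqrt{\mu Q},$$

which proves (R2).

Next, $I-G_+'(y)=\widetilde W\operatorname{diag}(\tilde f_j(y_j))$, where

$$\widetilde W=\Lambda^{1/2}A^{-1}W\Lambda^{1/2},\qquad \tilde f_j(\zeta)=\frac{f_j(a_j+\zeta/D_{jj})-f_j(a_j)}{\mu_j}.$$

It remains to show that $\|\widetilde W\|\le1$ and $|\tilde f_j|\le1$ on the unit disc.

If $u=A^{-1}W\Lambda v$, then $u=W(\Phi u+\Lambda v)$. Convexity gives

$$\|u\|^2\le\sum_j\big((1-\mu_j)|u_j|^2+\mu_j|v_j|^2\big).$$

Thus $\|\Lambda^{1/2}u\|\le\|\Lambda^{1/2}v\|$, and so $\|\widetilde W\|\le1$.

Let $\rho_j$ be the radius that Lemma 2.2 gives for $f_j$ at $a_j$. We need $\rho_jD_{jj}\ge1$, which follows from $\rho_j^2\mu_j\mu\ge w^4$. If $\mu=\mu_j$, this holds because $\rho_j\ge(1-t_j)^2/\mu_j$. Otherwise $\mu=\mu_i\ge1-t_i$ for some $i\ne j$. A weighted geometric mean of the two radii gives

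$$\rho_j^2\mu_j\ge\big((1-t_j)^4/\mu_j\big)^{5/6}\big((1-t_j)^2\mu_j^5\big)^{1/6}=(1-t_j)^{11/3}.$$

With $t=\|a\|>0$, we have $1-s\ge(1-t)^{s/t}$ for $0\le s\le t$. Also $11t_j/3+t_i\le\sqrt{130}\,t/3<4t$. Hence $\rho_j^2\mu_j\mu\ge w^4$ in this case too. □

For general problems we use the symmetry of $G''$ in place of the diagonal structure. Given a unit vector $e$, write matrices in blocks with respect to $\mathbb Ce\oplus e^\perp$, and put

$$B_{11}(ze)=z\,b(z),\qquad \Pi(z)=1-|b(z)|^2\ge0\qquad(|z|<1).$$

**Lemma 2.4.** *For a normalised problem the following hold, with $\Pi=\Pi(z)$.*

(i) *The norms of $B_{12}(ze)$ and $B_{21}(ze)$ are at most $\sqrt\Pi$.*

(ii) *Let $|z|\ge1/2$, $0<r\le\sqrt{1-|z|^2}$, $y\perp e$ and $\tau=\|y\|/r\le1/2$. Then $Z=B(ze+y)-B(ze)$ satisfies*
$$|Z_{11}|\le8\tau(r^2+\Pi),\qquad \|Z_{12}\|,\|Z_{21}\|\le2\tau\sqrt{r^2+\Pi},\qquad \|Z_{22}\|\le2\tau .$$

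(iii) *If $|z|\ge1/2$, then $\big\|\frac{d}{dz}B_{12}(ze)\big\|\le8\sqrt\Pi+8\Pi/\sqrt{1-|z|}$.*

(iv) *For unit vectors $v,\tilde v\perp e$, the function $g(z)=\tilde v^*B(ze)v$ satisfies*
$$|g'(z)|\le\Big(1+|z|\sqrt{\Pi/(1-|z|)}\Big)\sqrt{1-|g(z)|^2}.$$

*Proof.* Part (i) follows from $\|B(ze)\|\le|z|$.

For a unit vector $v\perp e$, expand $B(ze+\zeta v)=\sum_kC_k\zeta^k$. On $|\zeta|<r$ its norm is at most $L=\sqrt{|z|^2+r^2}\le1$, and $L^2-|zb(z)|^2\le r^2+\Pi$. For $k\ge1$, Cauchy's estimate and Parseval's identity give

$$r^k\|C_k\|\le1,\qquad r^k\|C_ke\|,\ r^k\|e^*C_k\|\le\sqrt{r^2+\Pi}.$$

For $|z|\ge1/2$, Carathéodory's coefficient inequality gives

$$r^k|e^*C_ke|\le2(L-|zb(z)|)\le4(r^2+\Pi).$$

Summing over $k\ge1$ proves (ii).

The symmetry of $G''$ means that $\frac{d}{dz}B(ze)v=C_1e$. Part (iii) follows from the last estimate with $r^2=\min\{\Pi,1-|z|^2\}$, letting $r\to0$ if $\Pi=0$.

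For (iv), take $r^2=1-|z|^2$. The matrix $\begin{pmatrix}C_0&0\\ rC_1&C_0\end{pmatrix}$ is a contraction, being a compression of multiplication by $B(ze+r\zeta v)$ on the Hardy space. Restricting its input to $\mathbb Ce\oplus\mathbb Cv$ and its output to $\mathbb Ce\oplus\mathbb C\tilde v$ shows that $\begin{pmatrix}zb&0\\ rg'&g\end{pmatrix}$ is a contraction. Therefore

$$r^2|g'|^2\le(1-|zb|^2)(1-|g|^2)=(r^2+|z|^2\Pi)(1-|g|^2).\qquad\square$$

**Lemma 2.5.** *There is an absolute constant $m_0$ with the following property. If $m\ge m_0$ and $\eta\le1/4$, then every normalised problem has a restart matrix for some $\sigma\in[1,1/w]$ with $\eta_+\le1/4$.*

*Proof.* First let $m\ge2$ and $w\le w_0$, where $w_0$ is a sufficiently small absolute constant. All $O$-constants below are absolute. Put

$$\sigma=w^{-1/4},\qquad \varepsilon=1-\omega/w\ge0,\qquad \lambda=1/\ln(1/w).$$

Then $\eta_+\le w^{3/4}\le1/4$. The number $\varepsilon$ measures the available slack. It may vanish, so we must track it in the error terms.

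*Step 1: choice of the axis.* By Lemma 2.1, $w\ge\nu_m\ge1/(2m+2)$. Hence $\nu_i\le4/m=O(w)$ for $i\ge m/2$. The numbers $\kappa_i=s_i-\|y^{(i)}\|$ are nonnegative and nondecreasing, and $\kappa_m\le w\varepsilon$ by (2.2). We can therefore fix $i\in[m/2,m)$ with

$$\kappa_{i+1}-\kappa_i=O(w^2\varepsilon).$$

Write $y^{(i)}=te$ with $t>0$ and $\|e\|=1$. Since $|1-t-w|\le\nu_i$ and $1-t\ge\nu_i$, we have $w/2\le1-t=O(w)$. In particular, $t\ge1/2$.

For $i<j\le m$, put $L=s_j-s_i$ and $d=y^{(j)}-y^{(i)}$, so that $\|d\|\le L$. Then

$$0\le L-\operatorname{Re}e^*d\le(t+L)^2-\|y^{(j)}\|^2\le2(\kappa_j-\kappa_i). \tag{2.5}$$

Write $a=a_1e+a_\perp$ with $a_\perp\perp e$. Taking $j=m$ and using $\|d-Le\|^2\le2L(L-\operatorname{Re}e^*d)$, we obtain

$$\|a_\perp\|=O(w\sqrt\varepsilon),\qquad |a_1-t|=O(w),\qquad |a_1|\le1-w. \tag{2.6}$$

Taking $j=i+1$ in (2.5) gives $-\operatorname{Re}e^*G(te)\ge\nu_i^2/2-O(w^2\varepsilon)$.

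Let $u=\operatorname{Re}(1-b)\ge0$ and $\Gamma=\int_0^tsu(s)\,ds$. Integration along the axis gives

$$-\operatorname{Re}e^*G(te)\le\frac{q^2}2-t+\frac{t^2}2-\Gamma\le\frac{(\nu_i+\kappa_i)^2}{2}-\Gamma .$$

Comparing the two bounds, we find $\Gamma=O(w^2\varepsilon)$.

Harnack's inequality gives $u(s)\ge u(t)(1-t)/(2(1-s))$ on $[0,t]$. Hence $u(t)=O(\lambda w\varepsilon)$. A second application gives

$$\Pi(z)\le2u(z)\le\frac{8|1-tz|^2u(t)}{(1-t^2)(1-|z|^2)}=O\Big(\frac{\lambda w^2\varepsilon}{1-|z|}\Big) \tag{2.7}$$

on the disc $|z-a_1|<w$ and on the segment $[t,a_1]$. All these points satisfy $|z|\ge1/2$.

*Step 2: the inverse of $A$.* Integrating Lemma 2.4(iv) from $0$ to $t$ and applying Cauchy–Schwarz, we get

$$\arcsin\|B_{22}(te)\|\le1+\Big(2\Gamma\int_0^t\frac{s\,ds}{1-s}\Big)^{1/2}=1+O\big(w\sqrt{\ln(1/w)}\big).$$

By the same lemma and (2.7), moving from $te$ to $a_1e$ changes $B_{22}$ by $O(w)$. To move from $a_1e$ to $a$, apply Lemma 2.4(ii) with $r^2=w$. Together with Lemma 2.4(i), (2.6) and $\sin1<0.85$, this gives

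$$\|B_{22}(a)\|\le0.9,\qquad A_{12},A_{21}=O(\sqrt{\lambda w\varepsilon}).$$

The blocks of $Y=A^{-1}$ satisfy

$$Y_{21}=-A_{22}^{-1}A_{21}Y_{11},\qquad Y_{12}=-Y_{11}A_{12}A_{22}^{-1},\qquad Y_{22}=A_{22}^{-1}(I-A_{21}Y_{12}).$$

Consequently,

$$|Y_{11}|\le1/w,\qquad Y_{12},Y_{21}=O(\sqrt{\lambda\varepsilon/w}),\qquad Y_{22}=O(1). \tag{2.8}$$

Define $D=\omega^{-1}\operatorname{diag}(1,\sigma I)$, which satisfies (R1). Comparison with a nonnegative symmetric $2\times2$ matrix shows that

$$|X_{11}|\le c,\quad \|X_{12}\|,\|X_{21}\|\le\theta,\quad \|X_{22}\|\le c-\tfrac12\quad\Longrightarrow\quad\|X\|\le c+2\theta^2. \tag{2.9}$$

Apply this to $X=w\omega DY$, with $c=1$ and $\theta=O(w^{1/4}\sqrt\varepsilon)$. We obtain $w\omega\|DY\|\le1+\varepsilon\le w/\omega$, which is (R2).

*Step 3: the radial entry.* Let $h=h_1e+h_\perp$ satisfy $\|Dh\|<1$, and put

$$z=a_1+h_1,\qquad \xi=1-|h_1|^2/w^2,\qquad \Sigma=\xi+\Pi(z)/w .$$

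Then

$$\xi>\varepsilon,\qquad \|h_\perp\|\le w\sqrt\xi,\qquad 1-|z|\ge w-|h_1|\ge w\xi/2. \tag{2.10}$$

By (2.7), $\Sigma\le1+O(\lambda)\le2$.

Write $\beta=b(a_1)$ and $g=b(z)-\beta$. The Schwarz–Pick lemma and (2.7) give

$$|g|^2\le\frac{|h_1|^2\,\Pi(a_1)\Pi(z)}{(1-|a_1|^2)(1-|z|^2)}=O\Big(\frac{\lambda w^2\varepsilon\,\Pi(z)}{1-|z|}\Big).$$

Since $|h_1z|\le w$ and $2\operatorname{Re}(\bar h_1z)=|z|^2+|h_1|^2-|a_1|^2$, we also have

$$|\bar h_1z-w|^2\le w\big(2w-2\operatorname{Re}(\bar h_1z)\big)\le w(1-|z|^2+w^2\xi)\le4w(1-|z|).$$

It follows that $|g|^2$, $|g||\bar h_1z-w|$ and $w\Pi(a_1)$ are all $O(\sqrt\lambda\,w^2\Sigma)$. Using $2\operatorname{Re}(\bar\beta g)\le\Pi(a_1)-\Pi(z)$, we conclude that

$$\begin{aligned}|B_{11}(ze)-B_{11}(a_1e)|^2&=|h_1\beta+zg|^2\\&\le|h_1|^2+2w\operatorname{Re}(\bar\beta g)+2|g||\bar h_1z-w|+|g|^2\\&\le w^2\big(1-\Sigma+O(\sqrt\lambda\,\Sigma)\big)\le w^2(1-\Sigma/3)^2 .\end{aligned}\tag{2.11}$$

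*Step 4: the remaining entries.* By Lemma 2.4(i), $B_{21}(ze)-B_{21}(a_1e)=O(\sqrt{w\Sigma})$.

On the segment $[a_1,z]$, the point at distance $w-\rho$ from $a_1$ has modulus at most $1-\rho$, and $\rho\ge w\xi/2$. Hence Lemma 2.4(iii), (iv) and (2.7) give

$$B_{12}(ze)-B_{12}(a_1e)=O\Big(\int_{w\xi/2}^w\big(w\sqrt{\xi/\rho}+w^2\xi\rho^{-3/2}\big)\,d\rho\Big)=O(w^{3/2}\sqrt\xi),$$

$$B_{22}(ze)-B_{22}(a_1e)=O\Big(\int_{w\xi/2}^w\big(1+w\sqrt\xi/\rho\big)\,d\rho\Big)=O(w).$$

To pass from $a_1e$ to $a$ and from $ze$ to $a+h$, use Lemma 2.4(ii) with $r^2=w\xi/2$. By (2.6), (2.7) and (2.10), both moves have $\tau=O(\sqrt w)$ and $r^2+\Pi=O(w\Sigma)$. With (2.11), this shows that $\Delta=B(a+h)-B(a)$ satisfies

$$|\Delta_{11}|\le w(1-\Sigma/4),\quad \Delta_{12}=O(w\sqrt\Sigma),\quad \Delta_{21}=O(\sqrt{w\Sigma}),\quad \Delta_{22}=O(\sqrt w).$$

By (2.8) and $\varepsilon\le\Sigma$, the matrix $X=DY\Delta D^{-1}$ then satisfies

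$$|X_{11}|\le1-\Sigma/5,\qquad X_{12},X_{21}=O(w^{1/4}\sqrt\Sigma),\qquad X_{22}=O(\sqrt w).$$

Now (2.9) gives $\|X\|\le1-\Sigma/5+O(\sqrt w\,\Sigma)\le1$, which is (R3). This fixes $w_0$.

*Step 5: the case $w>w_0$.* Take $\sigma=1$ and $D=\omega^{-1}I$. Conditions (R1) and (R2) follow from (2.2). Lemma 2.1 gives $\omega\le10/(3m)$. The Schwarz lemma on $\mathbb N(a,w)$ gives $\|B(a+h)-B(a)\|\le2\|h\|/w$. The norm in (R3) is therefore at most $2\omega/w_0^2$, and $m_0=\lceil7/w_0^2\rceil$ suffices. □

**Theorem 2.1.** *Let Assumption 1 hold, and let*

$$\Big(\frac{1+\eta}{1-\eta}\Big)^2\gamma\delta\le\frac R2. \tag{2.12}$$

*Suppose that either*

(a) *the nonlinearity of $F$ is diagonal and $m\ge1$; or*

(b) *$m\ge m_0$ and $\eta\le1/4$.*

*Then all MMN-HSS iterates lie in $\mathbb N(x_0,R)$ and converge to a zero $x_*$ of the continuous extension of $F$ to the closed ball. If* (2.12) *is strict, then $x_*$ is an interior point. For exact inner solves,*

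$$\|x_k-x_*\|\le R\,(\nu_m)^k,\qquad\text{where }\nu_0=1,\quad \nu_{i+1}=\nu_i-\nu_i^2/2. \tag{2.13}$$

With $R=2\gamma\delta/q^2$, the requirement $\gamma KR^p\le1$ is exactly (1.4).

*Proof.* We construct invertible matrices $P_k$ and numbers $\eta_k\ge\eta\|P_k\|\|P_k^{-1}\|$ such that

$$G_k(y)=P_k^{-1}F'(x_k)^{-1}F(x_k+P_ky)$$

defines a normalised problem $(G_k,\eta_k)$.

By (A1), (A2) and (2.12), we may take $P_0=RI$ and $\eta_0=\eta$. In case (a) this problem is diagonal, with $W=-F'(x_0)^{-1}/\gamma$ and $f_j(\zeta)=\gamma\big(\phi_j'(x_{0,j}+R\zeta)-\phi_j'(x_{0,j})\big)$.

In the coordinates $x=x_k+P_ky$, the outer step (1.2) becomes (2.1). Its error matrices are $P_k^{-1}E_k^{(i)}P_k$, of norm at most $\eta_k$. Lemma 2.3 in case (a), or Lemma 2.5 in case (b), provides $D_k$, $\sigma_k$ and $\omega_k$. Set $P_{k+1}=P_kD_k^{-1}$ and $\eta_{k+1}=\sigma_k\eta_k$. Then $G_{k+1}$ is the map (2.3). It is diagonal in case (a), and $\eta_{k+1}\le1/4$ in case (b), so the induction continues.

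Let $R_k=R\omega_0\cdots\omega_{k-1}$, so that $\|P_k\|\le R_k$. By Lemma 2.1 and (2.2), the steps of the $k$th outer iteration have total length at most $R_k(1-\omega_k)=R_k-R_{k+1}$. Thus all iterates remain in $\mathbb N(x_0,R)$ and converge to a point $x_*$ with $\|x_k-x_*\|\le R_k$.

Since $F'$ is bounded, $F$ extends continuously to the closed ball. Moreover,

$$(1-\eta)\|F(x_k)\|\le\|F'(x_k)\|\,\|x_k^{(1)}-x_k\|\to0,$$

so $F(x_*)=0$. If (2.12) is strict, apply the result with a slightly smaller $R$. For exact solves we may take $\eta=0$, and then every $\omega_k$ equals $\nu_m$. This gives (2.13). □

## 3. Examples

The following examples show how far Theorem 2.1 can be improved. In each of them $x_0=0$ and $F'(0)=I$.

**Example 3.1** (The constant and the error bound are optimal). Let $F(z)=z-z^2/2-c$ on the unit disc, with $c>0$. Then $\operatorname{Re}F'>0$ and $|F'(z)-F'(0)|=|z|\le|z|^p$. Thus (A1) and (A2) hold for every $p$, with $\gamma=K=R=1$ and $\delta=c$.

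If $c>1/2$, both zeros have modulus $\sqrt{2c}>1$. Hence, for every $m$ and $p$, replacing $1/2$ in (2.12) by any larger constant makes the theorem false for all sufficiently small $\eta$.

If $c=1/2$, then $F(z)=-(1-z)^2/2$. With exact solves, $1-x_k^{(i)}=\nu_i(1-x_k)$, so (2.13) is an equality for every $k$ and $m$.

**Example 3.2** (Holomorphy is necessary). Fix $m$ and $p$, and choose $c$ with

$$3^{-1/p}\Big(1-\frac1{3(1+p)}\Big)<c<\frac p{1+p}.$$

The real function $g(x)=x-x^{1+p}/(1+p)-c$ is increasing and strictly concave on $[0,1]$, with a zero $t_*\in(3^{-1/p},1)$. By concavity, the iterates for $g$ with exact solves increase and stay below $t_*$. Each step is at least as long as the current residual, so they converge to $t_*$.

Choose $k$ with $\kappa=x_k^p>1/3$, and put $d=-g(x_k)/(1-\kappa)$. Define $F\in C^1(\mathbb R)$ by $F=g$ on $[0,x_k]$ and $F'=1$ on $(-\infty,0]$. On $[x_k,\infty)$, let $F'$ take values in $[1-\kappa,1+\kappa]$, equal $1-\kappa$ at $x_k$ and $x_k+d$, and have mean $2(1-\kappa)$ between these points. This is possible because $\kappa>1/3$.

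Then $F'>0$ and $|F'(x)-1|\le|x|^p$ everywhere, while $F(x_k+d)=-F(x_k)\ne0$. All later steps alternate between $x_k$ and $x_k+d$. Thus for real maps under the centred condition, even (1.3) fails with exact solves, for every $m$ and $p$.

**Example 3.3** (Positive definiteness cannot replace the Hölder condition). Suppose only that $F$ is holomorphic and $H(x)$ is positive definite on $\mathbb N(0,R)$. For unit vectors $e$, Harnack's inequality gives $\operatorname{Re}e^*F'(se)e\ge(R-s)/(R+s)$. Integration and Brouwer's theorem then give a zero whenever $\|F(0)\|<(2\ln2-1)R$. We show that this solvability condition does not keep the frozen steps in the ball.

Let $R=0.999$, $c=2\ln1.9-0.9<(2\ln2-1)R$ and $P(z)=(1+z)/(1-z/8)$. For an integer $k\ge2$, put

$$F(z,y)=\big(2\ln(1+z)-z-c,\ \ P(z)y-\epsilon z^k\big).$$

On the unit disc $\operatorname{Re}(1/P)>7/16$, so

$$|(1+z)P'|^2\le(9/7)^2|P|^2<4\operatorname{Re}P .$$

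On the unit ball this gives $|P'y|^2<4\operatorname{Re}P\cdot\operatorname{Re}\frac{1-z}{1+z}$, which is positive definiteness for $\epsilon=0$. For each $k$, it persists on $\mathbb N(0,R)$ for small $\epsilon>0$, by compactness.

Let $(z_i,y_i)$ be the iterates of the first outer step, with exact solves. Then $z_i$ increases strictly to $0.9$, and

$$y_{i+1}=\epsilon\pi_i\sum_{j=1}^i\frac{z_j^k}{\pi_j},\qquad \pi_i=\prod_{j=1}^i\big(1-P(z_j)\big).$$

Since $P(0.9)>2$, the numbers $|\pi_i|$ eventually grow geometrically. The finite nonzero measure with masses $z_j^2/\pi_j$ at the points $z_j$ cannot annihilate every polynomial. Hence $\sum_{j\ge1}z_j^k/\pi_j\ne0$ for some $k\ge2$. For this $k$ we have $|y_i|\to\infty$, so the method leaves the ball for all sufficiently large $m$.

## 4. Conclusions

For holomorphic systems under a centred Hölder condition, the best constant in the MMN-HSS criterion is $1/2$ for every exponent, in both cases of Theorem 2.1. With exact inner solves, the method converges up to the point at which a solution in the ball can no longer be guaranteed. Optimality refers to the constant $K$ in (A2), which can be smaller than $K_h+K_s$.

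Three limitations remain:

- Theorem 2.1 does not cover nondiagonal systems with $m<m_0$. The constant $m_0$ has not been computed, and the present proof would make it very large.
- The factor $q^2$ has not been shown to be optimal for a fixed $\eta>0$.
- The test nonlinearity $u^{3/2}$ of Ref. [12] is diagonal, but the theorem applies to it only on balls that avoid its branch cut. This excludes the experiments reported there.

## References

[1] I.K. Argyros, S. George and A. Magreñán, *Improved semi-local convergence of the Newton-HSS method for solving large systems of equations*, Appl. Math. Lett. **98**, 29-35 (2019).

[2] I.K. Argyros, J.R. Sharma and D. Kumar, *Extending the applicability of the MMN-HSS method for solving systems of nonlinear equations under generalized conditions*, Algorithms **10**, 54 (2017).

[3] Z.Z. Bai, G.H. Golub and M.K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. **24**, 603-626 (2003).

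[4] Z.Z. Bai and X.P. Guo, *On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices*, J. Comput. Math. **28**, 235-260 (2010).

[5] M.H. Chen, R.F. Lin and Q.B. Wu, *Convergence analysis of the modified Newton-HSS method under the Hölder continuity condition*, J. Comput. Appl. Math. **264**, 115-130 (2014).

[6] F. Cianciaruso and E. De Pascale, *Newton–Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim. **24**, 713-723 (2003).

[7] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[8] A. Dubin, *Generalized Kantorovich-type theorem for the fixed slope iterations*, arXiv:1503.06543 (2015).

[9] X.P. Guo and I.S. Duff, *Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations*, Numer. Linear Algebra Appl. **18**, 299-315 (2011).

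[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press: Oxford (1982).

[11] Y. Li and X.P. Guo, *Multi-step modified Newton-HSS methods for systems of nonlinear equations with positive definite Jacobian matrices*, Numer. Algor., DOI: 10.1007/s11075-016-0196-6 (2016).

[12] Y. Li and X.P. Guo, *Semilocal convergence analysis for MMN-HSS methods under Hölder conditions*, East Asian J. Appl. Math. **7**, 396-416 (2017).

[13] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer: New York (1980).

[14] V.E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J. **19**, 118-122 (1967).
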